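\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\has}{\mathtt{has}}
\newcommand{\rt}{\mathsf{t}}
\newcommand{\ru}{\mathsf{u}}

\title{Indicative Conditionals and Uniform Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Validity is decidable in the propositional logic of epistemic modals and Kolodny and MacFarlane's indicative conditional, but it is not preserved under substitution. We ask whether one can decide which \textit{schemata} have only valid instances. This problem is $\Pi^0_1$-complete, already for schemata that contain no modals, have conditional depth two, and have no conditional inside an antecedent. At depth one it is coNP-complete. We then turn to \textit{acceptance schemata}, which ask of a variable only whether an information state accepts it. For these, keeping conditionals out of antecedents restores decidability at all depths, although with unbounded depth the problem is \textsc{Tower}-hard. Allowing a single antecedent to contain conditionals makes it undecidable again, by a reduction from Medvedev's logic.
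\end{abstract}

A theory of conditionals is usually judged by the argument forms it endorses. Disputes over modus ponens, modus tollens, and proof by cases are disputes over schemata, and the best-known counterexamples put a modal or a conditional in place of a schematic letter \cite{McGee,KM,Yalcin}. In a semantics based on information states, such substitutions matter. A propositional variable stands for a plain fact, whereas the truth of a complex sentence may vary with the information at hand. So a formula can be valid while some of its instances are not.

Holliday and Icard \cite{HI} proved that validity is decidable for the conditional of Kolodny and MacFarlane \cite{KM}, which tests its consequent on the maximal substates that accept its antecedent. Their procedure checks any one instance of a form. In this paper we ask whether there is a procedure that checks the form itself.

In \S\ref{Schemata}, we show that there is one for forms without nested conditionals. In \S\ref{Tiling}, we show that there is none once conditionals may occur in consequents, even if they are nested only once and no modal appears. The proof exploits the fact that a schema can count worlds. In \S\ref{Orders}, we restrict how variables may be used so as to remove this resource. Schemata nested only in their consequents then cannot tell information states from the points of an arbitrary finite partial order, and we prove that their schematic validity is decidable. In \S\ref{Computations}, we show that no decision procedure for them runs in elementary time.

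The corresponding question has been studied for related systems. Holliday, Hoshi, and Icard \cite{HHI} obtained positive results for public announcement logic. The schematic fragment of inquisitive logic is Medvedev's logic \cite{CR}, which Almeida and Knudstorp \cite{AK} and Pawlowski \cite{Pawlowski} recently proved undecidable. That theorem is the closest earlier result, and it quickly yields undecidability of our problem for unrestricted schemata (Theorem \ref{Acc}.\ref{AccLeft}). However, the translation puts conditionals inside an antecedent, and Theorem \ref{Acc}.\ref{AccDec} shows that any translation into acceptance schemata must do so. Our main results concern schemata without such nesting, a class that includes all the argument forms mentioned above.

\section{From Formulas to Schemata}\label{Schemata}

We use the language of \cite{HI}, taking $\bot$ as primitive:
\[\varphi::= p\mid\bot\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\Box\varphi\mid(\varphi\Rightarrow\varphi).\]
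We read $\Box$ as ``must'' and $\Diamond:=\neg\Box\neg$ as ``might.'' The symbols $\to$ and $\leftrightarrow$ are material. A \textit{model} $\mathcal M=\langle W,V\rangle$ consists of a nonempty set of worlds and a set $V(p)\subseteq W$ for each variable. Truth is defined at a world $w\in W$ and a \textit{state} $X\subseteq W$. We say that $X$ \textit{accepts} $\varphi$ if $\mathcal M,v,X\vDash\varphi$ for all $v\in X$, and a \textit{$\varphi$-subset} of $X$ is a subset that accepts $\varphi$. The Boolean clauses are classical, and the others are:
\begin{itemize}
\item $\mathcal M,w,X\vDash p$ iff $w\in V(p)$;
\item $\mathcal M,w,X\vDash\Box\varphi$ iff $X$ accepts $\varphi$;
\item $\mathcal M,w,X\vDash\varphi\Rightarrow\psi$ iff every maximal $\varphi$-subset of $X$ accepts $\psi$.\footnote{In team semantics, a connective with this clause is known as maximal implication; see \cite{KN,BY}.}
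\end{itemize}
The last two clauses ignore $w$, so we also speak of such formulas as true \textit{at $X$}. The empty state accepts everything and can therefore be disregarded among the $\varphi$-subsets. In particular, for finite $X$, the formula $\varphi\Rightarrow\bot$ says that $X$ has no nonempty $\varphi$-subset. A formula is \textit{valid} if it is true at all $\mathcal M,w,X$.

\begin{definition}
A formula is \textit{schematically valid} if every result of uniformly substituting formulas for its variables is valid. Its \textit{depth} is the greatest number of nested occurrences of $\Rightarrow$ in it. It is \textit{right-nested} if no antecedent of $\Rightarrow$ in it contains $\Rightarrow$.
\end{definition}

These restrictions apply to the schema, not to what is substituted into it. Argument forms are covered as well: every instance of the form with premises $\sigma_1,\dots,\sigma_n$ and conclusion $\varphi$ preserves acceptance iff $(\Box\sigma_1\wedge\dots\wedge\Box\sigma_n)\to\Box\varphi$ is schematically valid.

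\begin{theorem}\label{Main}
The set of schematically valid formulas is:
\begin{enumerate}
\item\label{MainOne} coNP-complete when restricted to formulas of depth at most one;
\item\label{MainTwo} $\Pi^0_1$-complete, even when restricted to right-nested, $\Box$-free formulas of depth two.
\end{enumerate}
\end{theorem}

An example shows both how substitution destroys validity and what it leaves intact.

\begin{example}\label{Cases}
Proof by cases, in the form $((p\Rightarrow r)\wedge(\neg p\Rightarrow r))\to\Box r$, is valid. Now substitute $\Box p\vee\Box\neg p$ for $r$. Someone who has no idea where the key is will accept
\begin{enumerate}
\item[(1)] If the key is here, then either it must be here or it must be elsewhere.
\item[(2)] If the key is not here, then either it must be here or it must be elsewhere.
\end{enumerate}
But she will not accept their common consequent. So the formula is not schematically valid.

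Its special case with $\bot$ in place of $r$ \textit{is} schematically valid. Whatever $\varphi$ may be, a state with just one world accepts either $\varphi$ or $\neg\varphi$. Similarly, given three pairwise contradictory formulas, a state with two worlds accepts the negation of one of them. Counting principles of this kind survive every substitution.
\end{example}

As in \cite{HHI}, we can replace quantification over substitutions by a more liberal interpretation of the variables. A \textit{general model} has a finite nonempty set $W$ and assigns to each variable a set $U(p)\subseteq W\times\wp(W)$. The variable $p$ is true at $w,X$ iff $(w,X)\in U(p)$, and all other clauses are unchanged.

\begin{lemma}\label{General}
A formula is schematically valid iff it is true at every world and state of every general model.
\end{lemma}

\begin{proof}
Suppose an instance $\sigma(\varphi)$ fails in $\mathcal M$. Identify the worlds that agree on the variables of $\sigma(\varphi)$, and let $g$ be the resulting map onto a finite model $\mathcal M'$. For formulas $\chi$ in those variables, induction gives
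\[\mathcal M,w,X\vDash\chi\quad\text{iff}\quad\mathcal M',g(w),g[X]\vDash\chi.\]
In the case of $\alpha\Rightarrow\beta$, the inductive hypothesis says that $Y$ accepts $\alpha$ or $\beta$ iff $g[Y]$ does. Hence the maximal $\alpha$-subsets of $X$ are the sets $X\cap g^{-1}[Z]$ with $Z$ a maximal $\alpha$-subset of $g[X]$, and the claim follows. Now let $U(p)$ be the set of pairs at which $\sigma(p)$ is true in $\mathcal M'$. This general model refutes $\varphi$.

Conversely, given a general model refuting $\varphi$, take a variable $r_v$ with $V(r_v)=\{v\}$ for each $v\in W$, and put
\[\sigma(p):=\bigvee_{(w,X)\in U(p)}\Big(r_w\wedge\bigwedge_{v\in X}\Diamond r_v\wedge\bigwedge_{v\in W\setminus X}\neg\Diamond r_v\Big).\]
This formula is true at exactly the pairs in $U(p)$, so $\langle W,V\rangle$ refutes $\sigma(\varphi)$.
\end{proof}

For comparison, consider the other conditional treated in \cite{HI}. Yalcin's \cite{Yalcin} clause makes $\alpha\Rightarrow\beta$ true at $X$ iff the single state $\{v\in X\mid\mathcal M,v,X\vDash\alpha\}$ accepts $\beta$. Here a routine selection argument (cf.\ \cite{Lutz}) settles the schematic problem at all depths.

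\begin{proposition}\label{YalcinProp}
Under Yalcin's clause, schematic validity is coNP-complete.
\end{proposition}

\begin{proof}
Propositional tautologies give the lower bound. Lemma \ref{General} also holds for this clause, since the update commutes with $g$. So suppose $\varphi$ fails at $w,X$ in a general model. In this evaluation, each occurrence of a subformula is evaluated at just one state. Let $W'$ contain $w$, a world distinguishing any two distinct such states, and, for each false occurrence of $\Box\beta$ or $\alpha\Rightarrow\beta$, a world in the state of $\beta$ at which $\beta$ fails. The map $Y\mapsto Y\cap W'$ is injective on these states, so for $v\in W'$ we may interpret the variables at $v,Y\cap W'$ as they were interpreted at $v,Y$. By induction, every occurrence keeps its truth value at all worlds of $W'$. These data have polynomial size and can be checked in polynomial time.
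\end{proof}

From now on, $\Rightarrow$ is Kolodny and MacFarlane's conditional. For depth one, we adapt the method of one chain per false conditional, familiar from preferential conditional logics \cite{FH}. An extra sequence is needed to take care of the small states.

\begin{proof}[Proof of Theorem \ref{Main}.\ref{MainOne}]
Hardness is again immediate. Let $\varphi$ have depth at most one, with conditionals $\alpha_j\Rightarrow\beta_j$ for $1\le j\le n$. Whether $\varphi$ can fail at the empty state is a propositional satisfiability problem, so we consider nonempty states.

In a general model, the \textit{pattern} of $w,Y$ is the set of variables of $\varphi$ true there. The \textit{color} of a nonempty $Y$ is the set of patterns of $w,Y$ for $w\in Y$. The truth of a conditional-free formula depends only on a pattern and a color, so we may speak of a color accepting it. Any assignment of nonempty colors in which the color of $Y$ has at most $|Y|$ members is realized by a general model.

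We claim that $\varphi$ fails at some nonempty state iff there are a pattern $s$, a color $c$, a set $F\subseteq\{1,\dots,n\}$, and finite sequences $\omega_i$ of colors for $i\in F\cup\{0\}$, all ending in $c$, such that:
\begin{enumerate}
\item[(a)] $\varphi$ is false at $s,c$ when the conditionals indexed by $F$ are replaced by $\bot$ and the others by $\neg\bot$;
\item[(b)] for $j\notin F$, the last color accepting $\alpha_j$ in any $\omega_i$, if there is one, accepts $\beta_j$;
\item[(c)] for $j\in F$, some color in $\omega_j$ accepts $\alpha_j$, and the last such color does not accept $\beta_j$;
\item[(d)] the first color in $\omega_0$ has one member.
\end{enumerate}
If $\varphi$ fails at $w,X$, let $s$ and $c$ be the pattern and color there, and let $F$ index the false conditionals. Choose a singleton $Y_0\subseteq X$ and, for $i\in F$, a maximal $\alpha_i$-subset $Y_i$ that does not accept $\beta_i$. Let $\omega_i$ list the colors of all $Z$ with $Y_i\subseteq Z\subseteq X$, in order of nondecreasing size of $Z$. Then (a)--(d) hold.

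Conversely, let $m$ bound the sizes of the given colors, and write $\omega_0=e_0,\dots,e_r$. Take $X$ with more than $m+r$ worlds, large enough to contain, for each $i\in F$, a strictly increasing chain of $|\omega_i|$ proper subsets of size greater than $m+r$, with different chains having disjoint unions. Color the $i$th chain by $\omega_i$. Give color $e_0$ to the sets of size at most $m$, color $e_k$ to those of size $m+k$ for $1\le k\le r$, and color $c$ to the rest. This assignment is realizable.

If $c$ accepts $\alpha_j$, then $X$ is its own only maximal $\alpha_j$-subset. If not, each nonempty maximal $\alpha_j$-subset has the last color accepting $\alpha_j$ in some $\omega_i$. In that case, for $j\in F$, the last $\alpha_j$-subset in the $j$th chain is maximal, since its proper supersets come later in that chain or have color $c$. Either way, (b) and (c) show that $\alpha_j\Rightarrow\beta_j$ is false at $X$ iff $j\in F$. By (a), $\varphi$ fails at $w,X$ for an additional world $w\notin X$ with pattern $s$. This proves the claim.

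Finally, the data can be made small. In each sequence, keep only the first entry, the last entry, and the last entry accepting each $\alpha_j$. In each color, keep one arbitrary pattern and one counterexample to each false formula $\Box\gamma$ among the subformulas of the $\Box\alpha_j$, the $\Box\beta_j$, and the formula in (a). This preserves (a)--(d), so failure of schematic validity is in NP.
\end{proof}

\section{From Counting Worlds to Tiling}\label{Tiling}

Let $T$ be a finite set of tiles with matching relations $\mathsf H,\mathsf V\subseteq T\times T$. A \textit{periodic tiling} is a map $\tau\colon\mathbb Z_m\times\mathbb Z_n\to T$, for some $m,n\ge1$, such that $(\tau(i,j),\tau(i+1,j))\in\mathsf H$ and $(\tau(i,j),\tau(i,j+1))\in\mathsf V$ for all $i,j$. The existence of a periodic tiling is $\Sigma^0_1$-complete (\cite{GK}; see \cite[Theorem 2.24]{AK}).

Like \cite{AK}, we represent a periodic tiling inside a finite powerset. Our worlds will be rows and columns, pairs of worlds will carry tiles, and triples will be checked for mismatches. The difficulty is that a right-nested formula tests conditionals only at \textit{maximal} substates, while we must constrain every pair and every triple. The counting principle of Example \ref{Cases} overcomes this.

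We use a finite set of \textit{labels}, of three kinds.
\begin{itemize}
\item There are six \textit{sorts}: $C_0,C_1,C_2$ on the horizontal axis and $R_0,R_1,R_2$ on the vertical axis. For a sort $A$, let $A^+$ be the next sort on its axis, modulo $3$.
\item There are pairwise disjoint two-element sets of further labels, called \textit{links}. The links for $\{A,A^+\}$ are $N_A$ (``next'') and $O_A$ (``other''). If $A$ and $B$ lie on different axes, the links for $\{A,B\}$ are $L^t_{AB}=L^t_{BA}$, one for each $t\in T$.
\item There are four \textit{spare} labels.
\end{itemize}
For each label $\lambda$, choose a satisfiable Boolean formula $\theta_\lambda$, in such a way that every truth assignment satisfies exactly one of them. A general model then gives each pair $w,Y$ a label, and every assignment of labels arises in this way. Say that $Y$ \textit{displays} the set of labels of $w,Y$ for $w\in Y$. Thus $Y$ displays at most $|Y|$ labels. For a nonempty set $S$ of labels, put
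\[[S]:=\bigvee_{\lambda\in S}\theta_\lambda\qquad\text{and}\qquad\has(S):=\neg([S]\Rightarrow\bot).\]
A state accepts $[S]$ iff it displays a subset of $S$, and it satisfies $\has(S)$ iff it has a nonempty $[S]$-subset. We omit the braces around a single label. Let $\Theta_T$ be the conjunction of the formulas in Figure \ref{Premises}. It is right-nested, $\Box$-free, and of depth two.

\begin{figure}[h]
\begin{center}
\begin{tabular}{ll}
\textbf{T1} & $[\lambda]\Rightarrow\bot$, for each label $\lambda$ that is not a sort\\[7pt]
\textbf{T2} & $[S]\Rightarrow\neg(\has(A)\wedge\has(B))$,\\
& \quad for sorts $A\ne B$ and $|S|\le2$, where $S$ is not a link for $\{A,B\}$\\[7pt]
\textbf{T3} & $[\{A\}\cup N_A]\Rightarrow(\has(A^+)\wedge\neg\has(O_A))$, for each sort $A$\\[7pt]
\textbf{T4} & $[S]\Rightarrow\neg(\has(N_A)\wedge\has(L^t_{AB})\wedge\has(L^{t'}_{A^+B}))$,\\
& \quad for $|S|\le3$ and sorts $A,B$ on different axes,\\
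& \quad where $(t,t')$ is not in the matching relation for the axis of $A$\\[7pt]
\textbf{T5} & $\has(C_0)\wedge\has(R_0)$
\end{tabular}
\end{center}
\caption{The conjuncts of $\Theta_T$.}\label{Premises}
\end{figure}

\begin{lemma}\label{Decode}
If $\Theta_T$ is true at a state $X$ of a general model, then there is a periodic tiling.
\end{lemma}

\begin{proof}
Each $[S]$-subset of $X$ extends to a maximal one, and the $\has$ formulas are preserved in passing to supersets. Therefore the consequents of \textbf{T2} and \textbf{T4} hold at \textit{all} nonempty $[S]$-subsets of $X$, for the indicated sets $S$.

By \textbf{T1}, each singleton $\{w\}\subseteq X$ displays a sort, which we call the sort of $w$. By \textbf{T2} with $S=\{A\}$, all worlds in an $[A]$-subset have sort $A$. Thus a subset of $X$ satisfies $\has(A)$ iff it contains a world of sort $A$.

If $a$ and $b$ have distinct sorts $A$ and $B$, then $\{a,b\}$ displays a set $S$ of at most two labels and satisfies $\has(A)\wedge\has(B)$. By \textbf{T2}, $S$ is a link for $\{A,B\}$.

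If $a$ has sort $A$, extend $\{a\}$ to a maximal $[\{A\}\cup N_A]$-subset $Y$. By \textbf{T3}, $Y$ contains a world $a'$ of sort $A^+$, and $\{a,a'\}$ does not display $O_A$. So it displays $N_A$. Choose such a successor $a'$ for each $a$. By \textbf{T5} and finiteness, the successor map has a cycle $(a_i)_{i\in\mathbb Z_m}$ on the horizontal axis and a cycle $(b_j)_{j\in\mathbb Z_n}$ on the vertical axis.

Let $\tau(i,j)$ be the tile of the link displayed by $\{a_i,b_j\}$. Each of the sets $\{a_i,a_{i+1},b_j\}$ and $\{b_j,b_{j+1},a_i\}$ displays at most three labels, so \textbf{T4} applies to it. Hence adjacent tiles match.
\end{proof}

\begin{lemma}\label{Encode}
If there is a periodic tiling, then $\Theta_T$ is true at a state of a general model.
\end{lemma}

\begin{proof}
By repeating the tiling $\tau$, assume both periods equal some multiple $m$ of $3$. Let $X=W$ consist of distinct worlds $a_i,b_i$ for $i\in\mathbb Z_m$. Assign labels as follows.
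\begin{itemize}
\item $\{a_i\}$ displays $C_{i\bmod3}$, and $\{b_i\}$ displays $R_{i\bmod3}$.
\item If $a_i$ and $a_k$ have sorts $A$ and $A^+$, then $\{a_i,a_k\}$ displays $N_A$ if $k=i+1$, and $O_A$ otherwise. The same goes for $\{b_i,b_k\}$.
\item If $a_i$ and $b_j$ have sorts $A$ and $B$, then $\{a_i,b_j\}$ displays $L^{\tau(i,j)}_{AB}$.
\item Every other nonempty $Y$ displays $\min(|Y|,4)$ spare labels.
\end{itemize}
Every $Y$ now displays exactly $\min(|Y|,4)$ labels. So if $|S|\le3$, an $[S]$-subset has at most $|S|$ worlds.

\textbf{T1} and \textbf{T5} are immediate. For \textbf{T2}, an $[S]$-subset containing both sorts would be a pair displaying a link for $\{A,B\}$, and $S$ would be that link. For \textbf{T3}, the nonempty subsets accepting the antecedent are the singletons of sort $A$ and the pairs displaying $N_A$. The maximal ones are the pairs, and these satisfy the consequent. For \textbf{T4}, an $[S]$-subset violating the consequent would consist of one world of each of the sorts $A,A^+,B$. Its three pairs would exhibit a mismatch in $\tau$.
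\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}.\ref{MainTwo}]
By Lemma \ref{General}, failure of schematic validity has a finite, checkable witness, so the problem is in $\Pi^0_1$. By Lemmas \ref{General}, \ref{Decode}, and \ref{Encode}, $\neg\Theta_T$ is schematically valid iff there is no periodic tiling.
\end{proof}

In particular, no effective proof system derives exactly the schematic validities, and no algorithm can tell whether a proposed axiom schema is sound.

\section{From Information States to Partial Orders}\label{Orders}

The reduction above combines variables world by world: $p\vee q$ can be accepted although neither disjunct is. Many principles make no use of this possibility.

\begin{definition}
An \textit{acceptance schema} is a formula built from $\bot$ and formulas $\Box p$ by $\neg$, $\wedge$, and $\Rightarrow$.
\end{definition}

A conjunction of variables is accepted by the same states as the conjunction of their boxed versions. For instance, import-export, $(p\Rightarrow(q\Rightarrow r))\leftrightarrow((p\wedge q)\Rightarrow r)$, is equivalent in all general models to a right-nested acceptance schema.

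\begin{theorem}\label{Acc}
For acceptance schemata, schematic validity is:
\begin{enumerate}
\item\label{AccDec} decidable on right-nested schemata, and primitive recursive on those of any fixed depth;
\item\label{AccHard} \textsc{Tower}-hard under elementary reductions on right-nested schemata of unbounded depth, and hence not elementary;
\item\label{AccLeft} $\Pi^0_1$-complete on schemata of depth two in which only one antecedent contains $\Rightarrow$.
\end{enumerate}
\end{theorem}

We prove parts \ref{AccLeft} and \ref{AccDec} here, and part \ref{AccHard} in \S\ref{Computations}.

An \textit{order model} is a finite partial order with a set of variables attached to each point. A point $x$ satisfies $\Box p$ iff $p$ is attached to it. It satisfies $\alpha\Rightarrow\beta$ iff every maximal element of $\{y\le x\mid y\text{ satisfies }\alpha\}$ satisfies $\beta$. A \textit{powerset model} is an order model on the nonempty subsets of a finite set, ordered by inclusion.

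The truth of an acceptance schema does not depend on the world, and general models can give $\Box p$ arbitrary values at nonempty states. So by Lemma \ref{General}, an acceptance schema is schematically valid iff it is true at the empty state and throughout every powerset model. Truth at the empty state is checked by counting all boxes and conditionals as true.

\begin{proof}[Proof of Theorem \ref{Acc}.\ref{AccLeft}]
Medvedev's logic is the set of intuitionistic formulas valid on all Kripke frames $(\wp(X)\setminus\{\varnothing\},\supseteq)$ with $X$ finite and nonempty. It is $\Pi^0_1$-complete \cite{AK,Pawlowski}. Given an intuitionistic formula $\chi$, write $\widehat\gamma:=\Box q_\gamma$ for each subformula $\gamma$, with distinct variables $q_\gamma$. Let $\Delta$ be the conjunction, over the subformulas of $\chi$, of
\begin{gather*}
\widehat p\to(\neg\widehat p\Rightarrow\bot),\qquad\neg\widehat\bot,\qquad\widehat{\gamma\circ\delta}\leftrightarrow(\widehat\gamma\circ\widehat\delta)\ \text{ for }\circ\in\{\wedge,\vee\},\\
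\widehat{\gamma\to\delta}\leftrightarrow((\widehat\gamma\wedge\neg\widehat\delta)\Rightarrow\bot).
\end{gather*}
Then $\neg\Delta\Rightarrow\bot$ is true at $X$ iff the formulas $\widehat p$ define a persistent valuation on the nonempty subsets of $X$ and each $\widehat\gamma$ holds exactly where $\gamma$ is forced. So $(\neg\Delta\Rightarrow\bot)\to\widehat\chi$ is schematically valid iff $\chi$ belongs to Medvedev's logic.
\end{proof}

Over arbitrary order models, this translation captures only intuitionistic logic. Thus conditionals in antecedents can detect that states form a powerset. Our next goal is to show that right-nested acceptance schemata cannot.

Fix a finite partial order $P$. A \textit{$P$-set} is a finite set $B$ with a map $f$ giving each nonempty subset a \textit{value} in $P$. Subsets of $B$ are $P$-sets by restriction. An \textit{embedding} is an injection that preserves the values of all nonempty subsets. A \textit{peak} is a nonempty subset that has no proper superset of the same value.

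\begin{lemma}\label{Represent}
There are $P$-sets $(B_x,f_x)$, for $x\in P$, such that:
\begin{enumerate}
\item[(a)] $f_x$ is monotone, with range $\{y\mid y\le x\}$;
\item[(b)] if $f_x(Y)\le z\le x$, then $Y$ is included in a set of value $z$;
\item[(c)] every peak of value $y$ in $B_x$ is isomorphic to $B_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $x$. If $x$ is minimal, let $B_x$ be a singleton of value $x$. Otherwise, let $m$ be the largest size of a $B_y$ with $y<x$. We first find a $P$-set $(B,g)$, with $|B|>m$, having the following property:
\begin{quote}
$(*)$ for all $y<x$ and $D\subseteq B_y$, each embedding of $D$ into $(B,g)$ extends to an embedding of $B_y$.
\end{quote}
This is the usual argument for extension axioms \cite{Fagin}. Let $|B|=k$, and choose the values of $g$ independently and uniformly at random. Fix $y$, a proper subset $D\subset B_y$, and an injection $e\colon D\to B$. There are $\lfloor k/m\rfloor-1$ extensions of $e$ to injections of $B_y$ whose images are pairwise disjoint outside $e[D]$. Each preserves the values of all subsets not included in $D$ with probability at least $\varepsilon=|P|^{-2^m}$, and these events are independent. So $(*)$ fails with probability at most $|P|\,2^mk^m(1-\varepsilon)^{\lfloor k/m\rfloor-1}$, which is less than $1$ for large $k$.

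Call the image of an embedding of some $B_y$, $y<x$, a \textit{copy}. Let $B_x=B$. Put $f_x(Y)=g(Y)$ if $Y$ is included in a copy, and $f_x(Y)=x$ otherwise.

For (a), $f_x$ is monotone within each copy, where its values are below $x$, and hence monotone everywhere. It takes every value $y<x$, by $(*)$ with $D=\varnothing$. It takes the value $x$ at $B$, since $|B|>m$.

For (c), the only peak of value $x$ is $B$. Any other peak lies in a copy and is a peak of that copy, so the inductive hypothesis applies.

For (b), the case $z=x$ is trivial, so suppose $f_x(Y)=y\le z<x$. Extend $Y$ to a peak $Y'$ of value $y$, and choose a peak $D$ of value $y$ in $B_z$. Both are isomorphic to $B_y$. As $f_x$ agrees with $g$ on the subsets of $Y'$, there is an embedding of $D$ into $(B,g)$ with image $Y'$. By $(*)$, it extends to $B_z$. The resulting copy includes $Y$ and has value $z$.
\end{proof}

\begin{proposition}\label{Transfer}
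A right-nested acceptance schema is satisfiable in an order model iff it is satisfiable in a powerset model.
\end{proposition}

\begin{proof}
One direction is trivial. For the other, let $P$ be an order model. Attach to each nonempty $Y\subseteq B_x$ the variables attached to $f_x(Y)$. We show by induction on right-nested schemata that $x$ and $B_x$ satisfy the same ones, for all $x$.

Consider $\alpha\Rightarrow\beta$, and let $A$ be the set of points $y\le x$ satisfying $\alpha$. Since $\alpha$ contains no conditional, $Y$ satisfies it iff $f_x(Y)\in A$. A maximal such $Y$ is a peak, and its value is maximal in $A$ by (b). Conversely, by (a), each maximal element of $A$ is the value of a peak, and that peak is maximal among the sets satisfying $\alpha$. By (c) and the inductive hypothesis, a peak of value $y$ satisfies $\beta$ iff $y$ does.
\end{proof}

It remains to bound the size of an order model. We would like to merge points that look alike from above. But merging may put new points between $x$ and a counterexample to a conditional at $x$, so that the counterexample is no longer maximal. One extra bit at each point will prevent this.

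Fix a right-nested acceptance schema $\varphi$ of depth $d$, with set of subformulas $\Sigma$. A \textit{type} is a subset of $\Sigma$ that respects the truth tables for $\bot$, $\neg$, and $\wedge$.

\begin{definition}
A \textit{certificate} for $\varphi$ is a finite partial order with greatest element $1$, in which each point $x$ has a \textit{tag}, consisting of a type $t(x)$, a level $\ell(x)\in\{0,\dots,d\}$, and a bit $b(x)$. Call $x$ an \textit{$\alpha$-point} if $\alpha\in t(x)$. We require that $\varphi\in t(1)$ and $\ell(1)=d$. For each $x$ and each $(\alpha\Rightarrow\beta)\in\Sigma$ of depth at most $\ell(x)$, we also require:
\begin{enumerate}
\item[\textbf{C1}] If $(\alpha\Rightarrow\beta)\in t(x)$, then for each $\alpha$-point $y\le x$ there is a $z$ with $y\le z\le x$, $\alpha,\beta\in t(z)$, and $\ell(z)\ge\ell(x)-1$.
\item[\textbf{C2}] If $(\alpha\Rightarrow\beta)\notin t(x)$, then there is a $w$, maximal among the $\alpha$-points $\le x$, such that $\beta\notin t(w)$, $\ell(w)\ge\ell(x)-1$, and every $z\ge w$ with $b(z)=b(x)$ satisfies $z\ge x$.
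\end{enumerate}
\end{definition}

\begin{lemma}\label{Cert}
The schema $\varphi$ is satisfiable in an order model iff it has a certificate.
\end{lemma}

\begin{proof}
Given a certificate, attach $p$ to $x$ iff $\Box p\in t(x)$. By induction, a member of $\Sigma$ of depth at most $\ell(x)$ is true at $x$ iff it lies in $t(x)$. For conditionals, note that antecedents have depth zero and so are correctly described at every point. Then apply \textbf{C1} to the maximal $\alpha$-points $\le x$, or apply \textbf{C2}.

Conversely, we may assume that $\varphi$ is true at the greatest element $1$ of an order model. Write ${\uparrow}x=\{z\mid z\ge x\}$. Take as points the pairs $(x,\gamma)$ with $\gamma\colon{\uparrow}x\to\{0,1\}$ and $\gamma(1)=0$. Put $(y,\gamma')\le(x,\gamma)$ iff $y\le x$ and $\gamma'$ extends $\gamma$. Tag $(x,\gamma)$ with the set of members of $\Sigma$ true at $x$, the level $d$, and the bit $\gamma(x)$. Projection maps ${\uparrow}(y,\gamma')$ isomorphically onto ${\uparrow}y$, which gives \textbf{C1}. For \textbf{C2} at $(x,\gamma)$, take a maximal $\alpha$-point $w\le x$ at which $\beta$ fails. Extend $\gamma$ to a function $\gamma'$ on ${\uparrow}w$ by giving all new points the value $1-\gamma(x)$. Then $(w,\gamma')$ is as required.
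\end{proof}

Call a certificate \textit{minimal} if it has as few points as possible and, subject to that, the least sum of levels.

\begin{lemma}\label{Minimal}
In a minimal certificate:
\begin{enumerate}
\item[(a)] no two points have the same tag and the same strict upper bounds;
\item[(b)] for each $z\ne1$, there are an antecedent $\alpha$ in $\varphi$ and a point $x>z$ such that $\ell(x)>\ell(z)$ and $z$ is maximal among the $\alpha$-points $\le x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), suppose $y\ne y'$ are such points. They are incomparable, and neither is $1$. Delete $y'$, and put $u<y$ whenever $u<y'$. Since $y$ and $y'$ have the same strict upper bounds, the result is a partial order. Let $\pi$ send $y'$ to $y$ and fix the other points. It preserves order and tags, and it has a lifting property: if $\pi(u)\le v$, then $v=\pi(u')$ for some $u'\ge u$.

To check \textbf{C1} for a comparable pair in the new order, lift the pair, apply \textbf{C1}, and project. For \textbf{C2} at $x$, let $w$ be the old witness for $x$. We claim that $\pi(w)$ is a witness. The condition on bits follows by lifting. Suppose $\pi(w)<z\le x$ for an $\alpha$-point $z$. Lifting twice gives $w<z'\le x'$ with $\pi(z')=z$ and $\pi(x')=x$. Then $b(x')=b(x)$, so $x'\ge x$. Since distinct points with the same image are incomparable, $x'=x$. This contradicts the maximality of $w$. We have thus obtained a smaller certificate, which is impossible.

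For (b), note that the point supplied by \textbf{C1} can always be chosen maximal among the $\alpha$-points $\le x$, by first replacing $y$ with a maximal one above it. So if (b) fails for $z$, then $z$ is needed as a witness only by itself and by points of level at most $\ell(z)$. If $\ell(z)>0$, we may lower it by one. If $\ell(z)=0$, we may delete $z$, since points of level zero need no witnesses. Both cases contradict minimality.
\end{proof}

Let $K$ be the number of possible tags and $n$ the number of antecedents in $\varphi$. Put $G_0(N)=N$. Let $G_{j+1}(N)$ be the result of starting from $N$ and applying the function
\[M\longmapsto G_j(M+K\cdot2^M)\]
$nN+1$ times. Each $G_j$ is monotone, and it is primitive recursive in $N$, $K$, and $n$.

\begin{lemma}\label{Bound}
A minimal certificate has at most $G_d(1)$ points.
\end{lemma}

\begin{proof}
We prove the following by induction on $j$: if $U\subseteq U'$ are upward closed, $1\in U$, $|U|\le N$, and all points of $U'\setminus U$ have level less than $j$, then $|U'|\le G_j(N)$. The lemma is the case in which $U=\{1\}$, $U'$ is the whole certificate, and $j=d$, since all points other than $1$ have level less than $d$ by Lemma \ref{Minimal}(b).

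For $j=0$, we have $U'=U$. Now assume the claim for $j$, and suppose the points of $U'\setminus U$ have level at most $j$. Let $h(z)$ count the pairs $(x,\alpha)$, with $x\in U$ and $\alpha$ an antecedent, for which some $\alpha$-point $y$ satisfies $z\le y\le x$. Then $h(z)\le nN$, and $z\le z'$ implies $h(z)\ge h(z')$.

If $z\in U'\setminus U$ has level exactly $j$, this inequality is strict for all $z'>z$. Indeed, take $x$ and $\alpha$ from Lemma \ref{Minimal}(b). As $x\in U'$ and $\ell(x)>j$, we have $x\in U$. The pair $(x,\alpha)$ is counted for $z$ but not for $z'$.

Put $U_i=U\cup\{z\in U'\mid h(z)<i\}$, so that $U_0=U$ and $U_{nN+1}=U'$. Obtain $U_i^+$ from $U_i$ by adding those points of $U_{i+1}$ whose strict upper bounds all lie in $U_i$. All these sets are upward closed, and $|U_i^+|\le|U_i|+K\cdot2^{|U_i|}$ by Lemma \ref{Minimal}(a). By the previous paragraph, $U_i^+$ contains every point of level $j$ in $U_{i+1}$. So the inductive hypothesis applies to $U_i^+\subseteq U_{i+1}$ and gives
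\[|U_{i+1}|\le G_j(|U_i|+K\cdot2^{|U_i|}).\]
Iterating yields $|U'|\le G_{j+1}(N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Acc}.\ref{AccDec}]
By Proposition \ref{Transfer} and Lemma \ref{Cert}, a right-nested acceptance schema is schematically valid iff it is true at the empty state and its negation has no certificate. By Lemma \ref{Bound}, it suffices to search among structures with at most $G_d(1)$ points. This bound is computable, and it is primitive recursive when $d$ is fixed.
\end{proof}

\section{From Partial Orders to Long Computations}\label{Computations}

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. The class \textsc{Tower} \cite{Schmitz} consists of the problems decidable in time, or equivalently space, $\mathrm{tow}(e(n))$ for some elementary function $e$.

Our lower bound rests on one observation. If $\alpha$ and $\gamma$ are incompatible, then $(\alpha\vee\gamma)\Rightarrow\gamma$ is true at a point $x$ of an order model iff every $\alpha$-point $y\le x$ has a $\gamma$-point $z$ with $y<z\le x$. We isolate requirements of this kind in an intermediate problem.\footnote{On order models, $\Rightarrow$ is a form of temporal ``until,'' read downward. A doubly exponential upper bound for ``until'' over arbitrary transitive frames is stated in \cite{MSSW}. We do not use it. The systems below can also be expressed in that logic, and the stated bound appears incompatible with Lemmas \ref{Machine} and \ref{Shorten}, whose decoding arguments do not use finiteness.}

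\begin{definition}
An \textit{insertion system} consists of:
\begin{itemize}
\item a finite linear order of \textit{ranks}, with distinct least and greatest elements $0$ and $\infty$;
\item a finite alphabet $\Gamma$ with a blank letter $\#$;
\item for all ranks $a<b$, a deterministic finite automaton over $\Gamma\times\Gamma$, recognizing a relation $R(a,b)$ between words of equal length;
\item a set of \textit{rules}, which are triples $(a,c,b)$ of ranks with $a<c<b$.
\end{itemize}
An \textit{$N$-solution} is a finite partial order with least and greatest points, in which each point $x$ has a rank and a word $v(x)\in\Gamma^N$, such that:
\begin{enumerate}
\item[\textbf{S1}] ranks strictly increase along the order, and the least and greatest points have ranks $0$ and $\infty$ and carry $\#^N$;
\item[\textbf{S2}] if $y<x$ have ranks $a,b$, then $(v(y),v(x))\in R(a,b)$;
\item[\textbf{S3}] if $y<x$ have ranks $a,b$ and $(a,c,b)$ is a rule, then $y<z<x$ for some $z$ of rank $c$.
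\end{enumerate}
\end{definition}

When we describe a system, any relation left unspecified holds of all pairs.

\begin{lemma}\label{Machine}
Fix a deterministic one-tape Turing machine. From an input $w$, one can compute in polynomial time an insertion system with the following property: whenever $N>|w|$ and the machine halts on $w$ within $N$ cells, the system has an $N$-solution iff the machine accepts $w$.
\end{lemma}

\begin{proof}
Write configurations as words of length $N$. Let an accepting configuration be its own successor, and let a rejecting one have no successor. The successor relation is recognized by an automaton independent of $N$.

The ranks are $0<\rt^0<\rt^1<\rt^2<\ru^0<\ru^1<\ru^2<\infty$. Put $0'=1$, $1'=2$, and $2'=1$. The rules are
\[(0,\rt^0,\infty),\qquad(\rt^e,\ru^e,\infty),\qquad(0,\rt^{e'},\ru^e)\qquad(e=0,1,2).\]
Let $R(0,\rt^0)$ say that the second word is the initial configuration, let $R(\rt^e,\ru^e)$ be equality, and let $R(\rt^{e'},\ru^e)$ say that the first word is the successor of the second.

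In a solution, the rules yield a sequence $t_0<u_0>t_1<u_1>\cdots$, possibly with repetitions, in which $t_j$ carries the $j$th configuration. So the machine does not reject. Conversely, suppose it accepts. Consider the finitely many pairs $(e,C)$ generated from $(0,C_0)$, where $C_0$ is initial, by passing from $(e,C)$ to $(e',C')$, where $C'$ is the successor of $C$. For each, take points $(\rt^e,C)$ and $(\ru^e,C)$, and put the latter above $(\rt^e,C)$ and $(\rt^{e'},C')$. Adding least and greatest points gives a solution.
\end{proof}

The next lemma stores a long word as a family of points, each carrying one letter and its position. Iterating such an encoding is the standard route to nonelementary bounds \cite{Stockmeyer}; compare also the nested counters for asynchronous games in \cite{GGMW}. What must be checked here is that transitivity does not mix up the letters of different words.

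\begin{lemma}\label{Shorten}
From an insertion system $\mathcal S$, one can compute in polynomial time a system $\mathcal S'$ such that for all $n\ge1$, $\mathcal S$ has a $2^n$-solution iff $\mathcal S'$ has an $n$-solution.
\end{lemma}

\begin{proof}
We may assume that the automata of $\mathcal S$ share a state set $Q$ and an initial state $q_0$. The new alphabet is $\{0,1\}\times\Gamma\times\Gamma\times Q$, with an arbitrary blank. A word of length $n$ encodes a \textit{cell} $(i,\sigma,\tau,q)$. Its \textit{position} $i<2^n$ is written in binary in the first components, least significant bit first, and $\sigma,\tau,q$ are read from the first letter.

For old ranks $a<b$, let $q^+$ be the state that the automaton for $R(a,b)$ reaches from $q$ on reading $(\sigma,\tau)$. Write $(i,\sigma,\tau,q)\leadsto_{ab}(i',\sigma',\tau',q')$ if:
\begin{itemize}
\item either $i<2^n-1$, $i'=i+1$, and $q'=q^+$, or else $i=2^n-1$, $i'=0$, $q^+$ is accepting, and $q'=q_0$;
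\item $\sigma=\#$ if $a=0$, and $\tau=\#$ if $b=\infty$.
\end{itemize}
Keep the old ranks and rules, and discard the old relations. For all old $a<b$, insert four ranks $\rt^0_{ab}<\rt^1_{ab}<\ru^0_{ab}<\ru^1_{ab}$ between $a$ and the next old rank. For $e=0,1$, add the rules
\[(a,\rt^0_{ab},b),\qquad(\rt^e_{ab},\ru^e_{ab},b),\qquad(a,\rt^{1-e}_{ab},\ru^e_{ab}).\]
The new relations are as follows.
\begin{enumerate}
\item[(i)] $R(\rt^e_{ab},\ru^e_{ab})$ is equality.
\item[(ii)] $R(\rt^{1-e}_{ab},\ru^e_{ab})$ says that the second cell bears $\leadsto_{ab}$ to the first.
\item[(iii)] For old $a<b<c$ and $e,f\in\{0,1\}$, $R(\rt^e_{ab},\rt^f_{bc})$ says that if the two cells have the same position, then the letter $\tau$ of the first is the letter $\sigma$ of the second.
\end{enumerate}
Automata for these relations need only inspect the first pair of letters and check equality or a binary increment. They are independent of $n$ and computable in polynomial time.

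Suppose $\mathcal S'$ has an $n$-solution. For points $y<x$ of old ranks $a,b$, the new rules yield a sequence $t_0<u_0>t_1<u_1>\cdots$ between $y$ and $x$. By (i) and (ii), the cells of $t_0,t_1,\dots$ form an infinite $\leadsto_{ab}$-path. This path eventually passes from position $2^n-1$ to position $0$. The next $2^n$ cells record an accepting run on a pair of words in $R(a,b)$. Fix such a run, and call its pair of words the \textit{transcript} of $(y,x)$.

If $y<z<x$ have old ranks, then every point carrying the transcript of $(y,z)$ is below every point carrying the transcript of $(z,x)$. By (iii), the second word of the former is the first word of the latter. When $z$ is neither least nor greatest, there is at least one such $y$ and at least one such $x$. Hence all these words coincide, and we take them as $v(z)$. The words for the least and greatest points are blank, by the definition of $\leadsto_{ab}$. Thus the transcript of $(y,x)$ is always $(v(y),v(x))$, and the points of old rank form a $2^n$-solution of $\mathcal S$.

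Conversely, take a $2^n$-solution of $\mathcal S$. For each pair $y<x$, of ranks $a,b$, add a \textit{ring} of new points $t_i,u_i$ for $i\in\mathbb Z_{2^n}$. Their ranks are $\rt^e_{ab}$ and $\ru^e_{ab}$, where $e=i\bmod2$. Both carry the same word, encoding $(i,v(y)_i,v(x)_i,q_i)$, where $q_i$ is the state of the automaton just before position $i$. Put $t_i<u_i$ and $t_{i+1}<u_i$, put the whole ring between $y$ and $x$, and close under transitivity. Give the old points blank words.

Ranks strictly increase, so this is a partial order satisfying \textbf{S1}. The order among old points is unchanged. A point in the ring of $(y,x)$ is above just the old points $\le y$ and below just the old points $\ge x$. It is below a point in the ring of another pair $(y',x')$ iff $x\le y'$.

It follows that distinct rings with the same ranks $a,b$ are incomparable, so (i) and (ii) hold. If points of ranks $\rt^e_{ab}$ and $\rt^f_{bc}$ are comparable, their rings belong to pairs $(y,x)$ and $(y',x')$ with $x\le y'$, where both $x$ and $y'$ have rank $b$. So $x=y'$, and (iii) holds. Likewise, the only point of rank $a$ below the ring of $(y,x)$ is $y$, and the only point of rank $b$ above it is $x$. The rings therefore supply all the witnesses for the new rules, and the old rules keep their old witnesses.
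\end{proof}

\begin{lemma}\label{Formula}
From an insertion system, one can compute in exponential time a right-nested acceptance schema that is false at the empty state and is satisfiable in an order model iff the system has a $1$-solution.
\end{lemma}

\begin{proof}
Take a variable $p_{a\sigma}$ for each rank $a$ and letter $\sigma$. Let $\kappa_{a\sigma}$ say that $\Box p_{a\sigma}$ is true and that the boxes of all the other variables are false. Put $\kappa_a:=\bigvee_\sigma\kappa_{a\sigma}$. By recursion on $b>0$, let $\psi_{b\tau}$ be the conjunction of:
\begin{enumerate}
\item[(i)] $\kappa_{b\tau}$, and also $\bot$ if $(\#,\tau)\notin R(0,b)$;
\item[(ii)] $\kappa_{a\sigma}\Rightarrow\bot$, for $0<a<b$ and $(\sigma,\tau)\notin R(a,b)$;
\item[(iii)] $(\kappa_a\vee\kappa_c)\Rightarrow\kappa_c$, for each rule $(a,c,b)$ with $a>0$;
\item[(iv)] $\neg(\kappa_c\Rightarrow\bot)$, for each rule $(0,c,b)$;
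\item[(v)] $\kappa_a\Rightarrow\bigvee_\sigma\psi_{a\sigma}$, for $0<a<b$.
\end{enumerate}
The required schema is $\psi_{\infty\#}$. It is right-nested and of at most exponential size, and $\kappa_{\infty\#}$ is false at the empty state. In a $1$-solution, attach to each point the variable for its rank and letter. By induction on rank, each point of rank $b>0$ with letter $\tau$ satisfies $\psi_{b\tau}$.

Conversely, suppose $\psi_{\infty\#}$ is true at $x_0$. Keep $x_0$ and the points below it that satisfy some $\psi_{a\sigma}$ with $0<a<\infty$. Each has a unique rank and letter, by (i). Keep a comparison $y<x$ just when the rank of $y$ is less than that of $x$, and add a least point with rank $0$ and letter $\#$. Then \textbf{S1} holds, and \textbf{S2} follows from (i) and (ii).

For \textbf{S3}, take a rule $(a,c,b)$ and points $y<x$ of ranks $a,b$. If $a>0$, choose $z\ge y$ maximal among the points $\le x$ of the original model that satisfy $\kappa_a\vee\kappa_c$. By (iii), $z$ is a maximal $\kappa_c$-point $\le x$. If $a=0$, such a point exists by (iv). In both cases, (v) shows that $z$ was kept, and it lies between $y$ and $x$.
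\end{proof}

\begin{proof}[Proof of Theorem \ref{Acc}.\ref{AccHard}]
Take a deterministic one-tape machine that decides a problem in \textsc{Tower} using $\mathrm{tow}(k)$ cells on input $w$, where $k=e(|w|)>|w|$ and $e$ is elementary. Apply Lemma \ref{Machine}, and then apply Lemma \ref{Shorten} $k$ times. The resulting system has a $1$-solution iff the machine accepts $w$. Its construction takes time at most $(|w|+2)^{c^k}$ for a constant $c$. Let $\psi$ be the schema given by Lemma \ref{Formula}. By Proposition \ref{Transfer}, $\neg\psi$ is schematically valid iff the machine rejects $w$. The reduction is elementary, and \textsc{Tower} is closed under complement.
\end{proof}

It follows that no elementary function of the length of a right-nested acceptance schema bounds the number of worlds needed to refute an instance of it. Such a bound would allow an elementary search through general models.

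\section{Conclusion}

The two conditionals studied in \cite{HI} agree on antecedents without modals or conditionals, and both have decidable logics. Their argument forms behave very differently. Schematic validity is coNP-complete for Yalcin's conditional, while for Kolodny and MacFarlane's it is undecidable as soon as conditionals occur in consequents (\S\ref{Tiling}). For acceptance schemata the boundary lies elsewhere: nesting in consequents is decidable, and nesting in a single antecedent is not (\S\ref{Orders}). We have not determined the exact complexity for right-nested acceptance schemata. The lower bound of \S\ref{Computations} is \textsc{Tower}, whereas the bound of Lemma \ref{Bound} has Ackermannian growth.

\begin{thebibliography}{99}

\bibitem{AK} R. N. Almeida \& S. B. Knudstorp (2026): \emph{Medvedev logic is undecidable}. arXiv:2609.13359.

\bibitem{BY} F. Barbero \& F. Yang (2026): \emph{Possible and impossible conditionals for team logics}. arXiv:2603.02136.

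\bibitem{CR} I. Ciardelli \& F. Roelofsen (2011): \emph{Inquisitive logic}. Journal of Philosophical Logic 40(1), pp. 55--94.

\bibitem{Fagin} R. Fagin (1976): \emph{Probabilities on finite models}. Journal of Symbolic Logic 41(1), pp. 50--58.

\bibitem{FH} N. Friedman \& J. Y. Halpern (1994): \emph{On the complexity of conditional logics}. In: Proceedings of KR 1994, pp. 202--213.

\bibitem{GGMW} B. Genest, H. Gimbert, A. Muscholl \& I. Walukiewicz (2013): \emph{Asynchronous games over tree architectures}. In: Proceedings of ICALP 2013.

\bibitem{GK} Yu. Sh. Gurevich \& I. O. Koryakov (1972): \emph{Remarks on Berger's paper on the domino problem}. Siberian Mathematical Journal 13, pp. 319--321.

\bibitem{HHI} W. H. Holliday, T. Hoshi \& T. F. Icard, III (2013): \emph{Information dynamics and uniform substitution}. Synthese 190, pp. 31--55.

\bibitem{HI} W. H. Holliday \& T. F. Icard, III (2017): \emph{Indicative conditionals and dynamic epistemic logic}. In: Proceedings of TARK 2017, EPTCS 251. arXiv:1707.08752.

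\bibitem{KM} N. Kolodny \& J. MacFarlane (2010): \emph{Ifs and oughts}. Journal of Philosophy 107, pp. 115--143.

\bibitem{KN} J. Kontinen \& V. Nurmi (2009): \emph{Team logic and second-order logic}. In: Logic, Language, Information and Computation, Springer, pp. 230--241.

\bibitem{Lutz} C. Lutz (2006): \emph{Complexity and succinctness of public announcement logic}. In: Proceedings of AAMAS 2006, pp. 137--143.

\bibitem{McGee} V. McGee (1985): \emph{A counterexample to modus ponens}. Journal of Philosophy 82(9), pp. 462--471.

\bibitem{MSSW} M. Mundhenk, T. Schneider, T. Schwentick \& V. Weber (2008): \emph{Complexity of hybrid logics over transitive frames}. arXiv:0806.4130.

\bibitem{Pawlowski} P. Pawlowski (2026): \emph{Medvedev logic is not decidable. It is $\Pi^0_1$-complete. Who would have guessed?} arXiv:2609.11576.

\bibitem{Schmitz} S. Schmitz (2016): \emph{Complexity hierarchies beyond Elementary}. ACM Transactions on Computation Theory 8(1), article 3.

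\bibitem{Stockmeyer} L. J. Stockmeyer (1974): \emph{The complexity of decision problems in automata theory and logic}. Ph.D. thesis, MIT.

\bibitem{Yalcin} S. Yalcin (2012): \emph{A counterexample to modus tollens}. Journal of Philosophical Logic 41(6), pp. 1001--1024.

\end{thebibliography}
\end{document}
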